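# A Communication Lower Bound for Contrast-Robust Solvers of Two-Dimensional Mortar Finite Element Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the standard P1 mortar discretization of a scalar diffusion problem on the unit square, with a large number $N$ of square subdomains whose uniform meshes alternate in the ratio $2:3$. The number of interface unknowns is of the order $K\asymp NH/h$. We prove that every algorithm which halves the energy error for all coefficients with the two values $1$ and $\eta\ge K^{20}$ satisfies $rB\ge cK$. Here $r$ and $B$ are the numbers of messages and bits passed between the two halves of the domain, set-up included. For bounded $r$ and polynomial contrast this is sharp up to a logarithm. On matching meshes, $O(1)$ messages and $O(HK\log(K\eta))$ bits suffice. We also reduce polynomially conditioned dense $\ell\times\ell$ systems with $O(\log\ell)$-bit entries to mortar problems with $O(\ell^2\log\ell)$ unknowns. Both obstructions disappear, on the same nonmatching meshes, when the mortar condition is adapted to the coefficient.

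**Keywords:** Domain decomposition · Mortar finite elements · Heterogeneous coefficients · Communication complexity

## 1 Introduction

Domain decomposition is attractive because the work in a region grows with its volume, while the data it exchanges grow only with its boundary. To benefit from this, one needs few iterations and a coarse correction that communicates little. The mortar method [4] allows the subdomains to be meshed independently. For coefficients of moderate contrast, efficient multilevel solvers for it are known [7, 13].

When the coefficient jumps inside the subdomains and along their interfaces, the iteration count is controlled by spectral coarse spaces. Khademi, Marcinkowski, Acharya and Rahman [17] enriched the mortar version [5] of the additive average Schwarz method in this way and obtained a condition number $O(H/h)$ for arbitrary coefficients. Related constructions are adaptive BDDC for mortar elements [21] and the spectral Schwarz methods of [25]. These results assume that the coarse problem is solved exactly. In [17] that problem contains every interface unknown.

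It is natural to expect that a better coarse space, or more levels, will remove this cost. For conforming elements there is good reason for optimism. The stiffness matrix is spectrally equivalent to a graph Laplacian [6], so it can be sparsified [3] and solved in nearly linear time [23] for every elementwise constant coefficient.

The aim of this paper is to show that the expectation fails for the standard mortar condition. We work on the unit square with $N$ subdomains and with the mesh ratio $2:3$ used in [17]. Let $n$ be the number of unknowns and $K\asymp NH/h$. Our results are as follows.

- For large $N$ and contrast $\eta\ge K^{20}$, any solver that works for all two-valued coefficients and passes $r$ messages with $B$ bits across a bisection has $rB\ge cK$ (Theorem 1). The bisection itself carries only about $HK$ unknowns. The solver may be nonlinear and randomized, and local computation is free.
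- A solver of nearly linear sequential cost at every polynomial contrast would solve polynomially conditioned dense systems with polynomially bounded integer entries in nearly quadratic time (Theorem 2).
- A mortar condition adapted to the coefficient restores the equivalence with a graph Laplacian. Under elementwise $H^{1+s}$ regularity with $s>1/2$, it has a contrast-independent error bound (Theorem 3).
- With $O(1)$ messages, $O(K\log(n\eta))$ bits suffice for the standard condition. For conforming elements and for the adapted condition, $O(HK\log(n\eta))$ bits suffice (Theorem 4).

Communication lower bounds in numerical linear algebra usually concern a prescribed class of algorithms [1]. Bounds for all algorithms are known for exact computations with dense matrices [9, 24]. For approximate null vectors, Dagan, Kur and Shamir [10] proved a quadratic bound for one pass over the data. Lemma 6 below treats any number of messages. We know of no earlier bound of this type for a scalar elliptic discretization.

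Our encoding is in the spirit of Kyng and Zhang [19], who used equations $x+y=2z$ to show that truss systems and other structured systems are as hard as general ones. That mortar constraints can lock is also known [22]. The new observation is that locking can be made to impose exactly the equation $x+y=2z$, whichever side is the mortar.

Section 2 introduces the discrete problem and Section 3 the class of solvers. Section 4 encodes a matrix in a coefficient. The lower bounds are proved in Section 5. Section 6 contains the adapted condition and the upper bounds.

## 2 Discrete problem

Divide $\Omega=(0,1)^2$ into $N=H^{-2}$ squares $\Omega_i$, where $1/H$ is even. Call them *coarse* and *fine* in a chessboard pattern. For an integer $t\ge1$, coarse subdomains have $6t\times6t$ square cells and fine ones have $9t\times9t$. Each cell is cut along its diagonal of positive slope. For $t=1$ these are the values of $H/h$ in the experiments of [17].

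Let $X_h$ consist of the functions that are continuous and piecewise linear in each subdomain and vanish on $\partial\Omega$. Each interface $\Gamma_{ij}$ has a mortar and a nonmortar side. They may be chosen by any rule that depends on the coefficient only through its values in $\Omega_i\cup\Omega_j$.

The *multipliers* on $\Gamma_{ij}$ are the continuous piecewise linear functions on the nonmortar mesh that are constant on its first and last cell. The mortar space is
$$
V_h=\Big\{v\in X_h:\ \int_{\Gamma_{ij}}[v]\,\psi\,ds=0\ \text{ for all interfaces and multipliers }\psi\Big\}.
$$
The unknowns are the values at interior nodes, mortar nodes and subdomain corners. We put
$$
K=Nt,\qquad n=\dim V_h\asymp Nt^2 .
$$
Thus $K$ is the order of the number of interface unknowns, and $\sqrt n\asymp HK$.

The coefficient $\alpha$ is constant on each triangle, with $1\le\alpha\le\eta$. The discrete problem is to find $u_h\in V_h$ with
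$$
a(u_h,v):=\sum_i\int_{\Omega_i}\alpha\nabla u_h\cdot\nabla v\,dx=f(v)\qquad(v\in V_h). \tag{1}
$$
Its matrix form is $\mathbf A\mathbf u=\mathbf f$. We ask only for $\tilde u\in V_h$ with
$$
\|u_h-\tilde u\|_a\le\tfrac12\|u_h\|_a . \tag{2}
$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants. Logarithms are to base 2.

## 3 Parallel solvers

Two processors know the meshes, $\eta$ and $\mathbf f$. The first knows $\alpha$ on the left two thirds of $\Omega$, and the second knows it on the right two thirds.

They take turns sending binary strings. Each string is a function of the sender's data, the earlier messages and shared random bits. Messages are self-delimiting, so there are at most $2^B$ transcripts of length at most $B$. Local computation is exact and free. At the end, the first processor returns the unknowns of the left half and the second those of the right half.

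We call this an *$(r,B)$-solver* for a class of coefficients if, for each coefficient in the class, it uses at most $r$ messages of total length at most $B$ and achieves (2) with probability at least $1/2$.

Our lower bound uses only the returned unknowns in the left quarter of $\Omega$. It therefore applies to any parallel code in which each process receives $\alpha$, and returns unknowns, in a vertical strip of width at most $1/3$. The processes whose strips lie in the left two thirds form the first processor, and the rest form the second. One synchronous exchange counts as two messages. Assembly and factorization of coarse matrices are counted together with the iteration.

## 4 Linear systems encoded by the mortar condition

In this section $\alpha=\eta$ on a closed union $D$ of triangles, and $\alpha=1$ elsewhere. We write
$$
|v|_D^2=\sum_{T\subset D}\|\nabla v\|_{L^2(T)}^2 ,
$$
so that $|v|_D\le\eta^{-1/2}\|v\|_a$.

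Divide each subdomain into $t\times t$ *blocks*. A block has $6\times6$ or $9\times9$ cells. For a block $Q$, let $v_Q$ be the value of $v$ one third of the way along its rising diagonal. This point is an interior node of either mesh, so $v_Q$ is one of the unknowns.

### 4.1 Wires and junctions

A *wire* is a union of blocks contained in $D$ and connected through common edges.

A *junction* uses a block $Q^+$ of a coarse subdomain lying directly above a block $Q^-$ of a fine one. Choose coordinates with $Q^+=[0,6]^2$ and $Q^-=[0,6]\times[-6,0]$. In these two blocks, $D$ consists of:

- the strips $[0,2]\times[-6,0]$ and $[4,6]\times[-6,0]$;
- the triangles with vertices $(i,0),(i+1,0),(i+1,1)$, for $i=0,1,4,5$;
- the triangle with vertices $(3,0),(4,1),(3,1)$;
- the rectangles $[3,4]\times[1,4]$ and $[0,6]\times[4,6]$.

Three further blocks belong to $D$ and are called *terminals*: $X$ to the left of $Q^-$, $Y$ to the right of $Q^-$, and $Z$ above $Q^+$. The other blocks touching $Q^+\cup Q^-$ have $\alpha=1$.

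The junction has three disjoint pieces, one for each terminal. The nodes of $Q^+$ belong to them as follows.

```
heights 4, 5, 6    Z Z Z Z Z Z Z
heights 2, 3       . . . Z Z . .
height 1           . X X Z Z Y Y
height 0           X X X Z Y Y Y
```

**Lemma 1.** *The following hold for all $v\in V_h$ and every choice of mortar sides.*

(i) *If blocks $Q,Q'$ share an edge, then $|v_Q-v_{Q'}|\le C\|\nabla v\|_{L^2(Q\cup Q')}$. If $Q$ has an edge on $\partial\Omega$, then $|v_Q|\le C\|\nabla v\|_{L^2(Q)}$.*

(ii) *At a junction, $|v_X+v_Y-2v_Z|\le C|v|_D$.*

*Proof.* Restrict $v$ to the blocks involved. Keep only the boundary condition, continuity within subdomains, and the mortar equations whose multipliers are supported in a common edge of two of these blocks. After scaling, this gives finitely many finite-dimensional spaces. It is therefore enough to show that each left side vanishes when the corresponding local gradient vanishes.

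An outer third of a block edge on an interface contains at least two nonmortar cells. Hence it supports a nonzero nonnegative multiplier. If both traces are constant on that third, they are equal there. This proves the first claim of (i), and the second is immediate.

For (ii), the same argument shows that $v$ takes constant values $x,y,z$ on the three pieces of the junction. On the edge between $Q^+$ and $Q^-$, the jump vanishes outside $J=[2,4]$. The nonmortar hat functions at the nodes of $J$ are multipliers supported in this edge. So the jump is orthogonal in $L^2(J)$ to all continuous piecewise linear functions on the nonmortar mesh of $J$.

Subtract from both traces the linear function on $J$ with end values $x,y$. The coarse trace becomes $\lambda\varphi$, where $\varphi$ is the hat function at the midpoint. Testing with a linear function that vanishes at the midpoint shows that the two interior values of the fine trace agree. That trace is thus $\mu\chi$, where $\chi$ equals 1 at both interior nodes and 0 at the ends.

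The mean values of $\varphi,\chi,\varphi^2,\varphi\chi,\chi^2$ on $J$ are, in this order,
$$
\tfrac12,\qquad\tfrac23,\qquad\tfrac13,\qquad\tfrac{23}{54},\qquad\tfrac59 .
$$
Testing with 1 gives $\lambda=4\mu/3$. If the coarse side is nonmortar, testing with $\varphi$ gives $24\mu=23\mu$. If the fine side is nonmortar, testing with $\chi$ gives $46\mu=45\mu$. In both cases $\lambda=\mu=0$. The traces are therefore linear on $J$, and $z=v(3,0)=(x+y)/2$. ∎

A *circuit* consists of pairwise disjoint wires and of junctions with disjoint surroundings, each terminal lying in a wire. Assign a number, its *potential*, to each wire. The potentials are *admissible* if $x+y=2z$ at every junction and every wire meeting $\partial\Omega$ has potential 0.

**Lemma 2.** *For admissible potentials there is $v\in V_h$ with $|v|_D=0$ that equals the potential on each wire. Its maximum modulus is at most that of the potentials.*

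*Proof.* Give each component of $D$ the potential of its wire. Divide all block edges into thirds. If a third shares a segment with $D$, give both its endpoints the potential of that component. Give all other division points the value 0.

These assignments do not conflict. The only third that shares a segment with $D$ without lying in $D$ is $\{6\}\times[0,2]$ in a junction, and its upper endpoint receives no other value.

Interpolate linearly on each third. At the interior nodes of blocks, use the potential on $D$ and 0 elsewhere. The division points are nodes of both meshes, so the resulting function is continuous and belongs to $V_h$. Every node of $D$ has the required value. In particular, the node $(3,0)$ of a junction receives $(x+y)/2=z$. ∎

### 4.2 Tiles

Junctions allow signals to cross. Place four wires with potentials $x,y,x',y'$ in cyclic order around a central wire $z$, and impose
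$$
x+y=2z,\qquad y+x'=2z,\qquad x'+y'=2z .
$$
This arrangement is planar. It is equivalent to $x'=x$, $y'=y$ and $z=(x+y)/2$. It is a linear version of the classical planar crossover [20].

A *tile* is a circuit diagram in a square, with one *ground port* and one *signal port* on each side. The four ground ports have equal potentials. The signal potentials, measured from the ground, are denoted by $p_W,p_E,p_S,p_N$. They obey a prescribed set of equations of the forms
$$
p=0,\qquad p=p',\qquad p=p'/2,\qquad p=p'\pm p'' . \tag{3}
$$

Every such set can be realized. Halving is one junction with a grounded terminal. The equation $p=p'+p''$ is the pair $p'+p''=2z$, $p+0=2z$, and subtraction is a rearranged addition. Any crossings are replaced by crossovers.

We fix one plane diagram for each of the finitely many sets (3). Its internal potentials are copies or averages of port potentials. In an array of tiles, facing ports are joined.

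The next lemma accounts for the fact that junctions must lie on interfaces.

**Lemma 3.** *There is an absolute constant $\tau$ such that, with $\sigma=\lceil\sqrt t\,\rceil$, every $\sigma\times\sigma$ array of tiles can be realized in a square of $\tau\times\tau$ subdomains. The positions of its outer ports do not depend on the tiles, and they agree on opposite sides.*

*Proof.* The array is a plane graph with $O(t)$ vertices, namely junctions and branch points of degree three. Draw a simple curve from its lower left corner to its lower right corner that visits the tiles in serpentine order and passes through every vertex. There are finitely many tile diagrams, so the curve can be chosen to meet the graph in $O(t)$ points. Deform the picture so that the curve becomes the horizontal midline of the square, with $\tau$ even.

Half of the $\tau t$ block edges on this midline have a coarse subdomain above them. If $\tau$ is a large constant, the $O(t)$ points can be placed in their given order at such edges. We keep them in the middle half of the midline and a large fixed number of blocks apart.

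At each point put a junction, a branch point or a plain wire, as required. Within a bounded neighbourhood, lead its ends to the required sides of the midline. Both cyclic orders are available at a junction, because $X$ and $Y$ are interchangeable.

Put the top and bottom ports in the middle halves of their sides. Put the left and right ports in the middle halves of the vertical sides of the upper rectangle.

In each of the two rectangles it remains to realize a noncrossing matching of $O(t)$ boundary points. Cut the boundary at a corner, so that the pairs become nested or disjoint intervals. Join each pair by going straight inward and then parallel to the boundary, three blocks deeper than every pair nested inside it. These wires are disjoint. Their depth is $O(t)$, which for large $\tau$ is much less than the distance from the points to the corners. ∎

### 4.3 Encoding a matrix

**Lemma 4.** *There are absolute constants $c_0\in(0,1)$ and $N_0$ with the following property. Let $N\ge N_0$, and let the integers $L\ge2$ and $1\le\beta\le L$ satisfy $L\beta\le c_0\sqrt K$. Let $G$ be an $(L-1)\times L$ matrix whose entries lie in $[-1,1]$ and are multiples of $2^{1-\beta^2}$.*

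*Then there is a set $D=D(G)$, and there are blocks $Q_1,\dots,Q_L$ in the left quarter of $\Omega$ that do not depend on $G$, such that the following hold with $x(v)=(v_{Q_1},\dots,v_{Q_L})$.*

(a) *For every $\xi\in\ker G$ there is $v\in V_h$ with $x(v)=\xi$ and $\|v\|_a\le CK^2|\xi|$.*

(b) *Every $v\in V_h$ satisfies $|Gx(v)|\le CK^4|v|_D$.*

(c) *In the left two thirds of $\Omega$, the set $D$ depends only on the first $\lfloor L/2\rfloor$ rows of $G$. In the right two thirds it depends only on the remaining rows.*

*Proof.* Write
$$
G_{ij}=\sum_{k,l=0}^{\beta-1}d_{ijkl}\,2^{-\beta k-l},\qquad d_{ijkl}\in\{-1,0,1\}.
$$
We form an array of tiles. From bottom to top it has $L\beta$ data rows $(j,l)$, then $\beta^2$ shift rows, then one output row. It has one scaling column, $\beta$ consecutive columns $(i,k)$ for each row $i$ of $G$, and some idle columns. The equations are these.

1. All tiles in data rows have $p_W=p_E$. Let $\xi_j$ denote the signal in row $(j,0)$.
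2. In the scaling column, row $(j,l)$ has $p_N=p_W/2$ if $l<\beta-1$, and $p_S=p_W$ if $l>0$. Thus row $(j,l)$ carries $2^{-l}\xi_j$.
3. Column $(i,k)$ starts from $p_S=0$ and has $p_N=p_S+d_{ijkl}\,p_W$ in row $(j,l)$.
4. The same column has $p_N=p_S/2$ in $\beta k$ of the shift rows, and $p_N=p_S$ in the others.
5. In the output row it has $p_E=p_W+p_S$. In addition, $p_W=0$ if $k=0$, and $p_E=0$ if $k=\beta-1$.

All unmentioned signal ports are set to zero. These equations determine all signals from $\xi$, and they are consistent exactly when $G\xi=0$.

Pad the array with tiles whose signals are zero, and realize it by Lemma 3 in squares of $\tau\times\tau$ subdomains. Leave a margin along $\partial\Omega$, and join one outer ground port to $\partial\Omega$ by a wire.

The domain has room for at least $c\sqrt K$ tiles per side. Take $c_0$ small and $N_0$ large. Then the squares containing the columns with $i\le\lfloor L/2\rfloor$ fit in the left quarter, and those containing the other columns $(i,k)$ fit in the right quarter. Idle columns fill the space between them. This gives (c). Let $Q_j$ be the leftmost port of row $(j,0)$.

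If $G\xi=0$, all potentials are at most $4\|\xi\|_1$ in modulus. The function of Lemma 2 has no energy on $D$. Hence $\|v\|_a^2\le CnL|\xi|^2\le CK^4|\xi|^2$, which is (a).

For (b), note that there are at most $K^2$ blocks. By Lemma 1(i) and the Cauchy–Schwarz inequality, the values $v_Q$ on one wire differ by at most $CK|v|_D$. Represent each port by one such value. By Lemma 1(ii), the equations of each tile, including the equality of its ground ports, then hold up to an error $\rho=CK|v|_D$.

Let $R\le C\sqrt K$ bound the side lengths of the array. The errors accumulate as follows.

- Ground potentials are at most $CR\rho$ in modulus.
- The values in row $(j,l)$ differ from $2^{-l}x_j(v)$ by at most $CR^2\rho$.
- The errors in the columns are at most $CR^3\rho$.
- The errors in the output row are at most $CR^4\rho$.

Therefore $|Gx(v)|\le CR^5\rho\le CK^4|v|_D$. ∎

From now on the load is $f(v)=x_1(v)$. The vector $\mathbf f$ is then a coordinate vector that does not depend on $G$. A crude solution of (1) already contains an accurate null vector of $G$.

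**Lemma 5.** *In the setting of Lemma 4, let $\xi\in\ker G$ be a unit vector with $\xi_1\ne0$. If $\tilde u$ satisfies (2), then $y=x(\tilde u)$ has $y_1>0$ and*
$$
|Gy|\le\frac{CK^6}{\sqrt\eta\,|\xi_1|}\;y_1 .
$$

*Proof.* Testing (1) with the function from Lemma 4(a) gives $\|u_h\|_a\ge c|\xi_1|K^{-2}$. By (2),
$$
y_1=f(\tilde u)=a(u_h,\tilde u)\ge\tfrac12\|u_h\|_a^2,
\qquad
|\tilde u|_D\le\tfrac32\eta^{-1/2}\|u_h\|_a .
$$
Combine these three estimates with Lemma 4(b). ∎

## 5 On the lower bounds for the cost of a solver

We use the following inequality of Busemann–Straus and Grinberg [15], in the version for bounded Borel sets given by Gardner [14]. Let $U$ be a uniformly distributed $k$-dimensional subspace of $\mathbb R^L$, where $1\le k<L$, and let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$. Then every bounded Borel set $E$ satisfies
$$
\mathbb E\,\big[\mathrm{vol}_k(E\cap U)^L\big]\le\omega_k^L\,\omega_L^{-k}\,\mathrm{vol}_L(E)^k .
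$$
Let $\phi\ge0$ be a bounded Borel function on the unit sphere, and let $\mathcal R\phi(U)$ be its mean over the unit sphere of $U$. Taking for $E$ the star-shaped set with radial function $\phi^{1/k}$ gives
$$
\mathbb E\big[(\mathcal R\phi(U))^L\big]\le\big(\mathbb E\,\phi(z)^{L/k}\big)^k, \tag{4}
$$
where $z$ is uniform on the sphere. Averages over random subspaces were used for another communication problem by Klartag and Regev [18].

Now let $L=2m+1$ with $m\ge1$. Choose $z$ uniformly on the unit sphere of $\mathbb R^L$. Given $z$, choose $U_1$ and $U_2$ independently and uniformly among the $(m+1)$-dimensional subspaces containing $z$. Each $U_i$ is then uniformly distributed, and given $U_i$, the vector $z$ is uniform on its unit sphere. We write $\mathrm H$ for entropy and $\mathrm I$ for mutual information.

**Lemma 6.** *Let processor $i$ know $U_i$, and let $0<\delta<1$. Consider a deterministic measurable protocol with at most $r$ messages and $B$ bits. Suppose that, with probability at least $1/3$, the first processor returns a unit vector $y$ with $\operatorname{dist}(y,\mathbb Rz)\le\delta$. Then*
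$$
rB\ge\frac L2\Big(\frac m3\log\frac1\delta-1\Big).
$$

*Proof.* Let $\Pi=\Pi_j$ consist of the first $j$ messages, and put
$$
a_j=\mathrm I(z;\Pi\mid U_1),\qquad b_j=\mathrm I(z;\Pi\mid U_2).
$$
These numbers measure what each processor has learned about $z$. We show that they always stay close to each other.

*Step 1.* We claim that
$$
a_j+b_j\le\mathrm I(z;\Pi). \tag{5}
$$
Each message is determined by the earlier messages and the sender's input. The chain rule therefore gives
$$
\mathrm H(\Pi\mid U_1)+\mathrm H(\Pi\mid U_2)\le\mathrm H(\Pi),
$$
which is the usual comparison of internal and external information [2].

The inputs producing a given partial transcript form a product set. So $U_1$ and $U_2$ are independent given $z$ and any partial transcript. Conditionally on $z$, the same chain rule thus gives an equality:
$$
\mathrm H(\Pi\mid U_1,z)+\mathrm H(\Pi\mid U_2,z)=\mathrm H(\Pi\mid z).
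$$
Subtraction proves (5).

*Step 2.* Let $k=m+1$, and let $U$ be either input. We claim that
$$
\frac kL\,\mathrm I(z;\Pi)\le\mathrm I(z;\Pi\mid U)+\frac1L\,\mathrm I(U;\Pi). \tag{6}
$$
For a transcript $\pi$ of positive probability, let $\rho_\pi$ be the density of $z$ given $\Pi=\pi$, relative to the uniform probability measure. It is bounded. Put $\phi_\pi=\rho_\pi^{k/L}$. By (4), the mean of $(\mathcal R\phi_\pi)^L$ over uniform subspaces is at most 1.

We apply the Gibbs inequality $\mathbb E_P\log g\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qg$ twice. Applied to the law of $z$ given $(U,\Pi)$, it yields
$$
\frac kL\,\mathrm I(z;\Pi)=\mathbb E\log\phi_\Pi(z)\le\mathrm I(z;\Pi\mid U)+\mathbb E\log\mathcal R\phi_\Pi(U).
$$
Applied to the law of $U$ given $\Pi$, it yields
$$
L\,\mathbb E\log\mathcal R\phi_\Pi(U)\le\mathrm I(U;\Pi).
$$
This proves (6).

*Step 3.* We have $k/L>1/2$ and $\mathrm I(U;\Pi)\le B$. So (5) and (6) imply
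$$
a_j+b_j\le2\min(a_j,b_j)+2B/L,
\qquad\text{that is,}\qquad
|a_j-b_j|\le2B/L .
$$
A message from the first processor leaves $a_j$ unchanged, and one from the second leaves $b_j$ unchanged. Each message therefore raises $\max(a_j,b_j)$ by at most $2B/L$. Hence $a_r\le2rB/L$.

*Step 4.* The quantity $a_r$ is the relative entropy of the law of $(z,U_1,\Pi_r)$ with respect to the law in which $z$ is resampled uniformly on the sphere of $U_1$. The output $y$ is a function of $(U_1,\Pi_r)$. Under the resampled law, the success event therefore has probability at most
$$
\int_0^\delta\frac{s^{m-1}\,ds}{\sqrt{1-s^2}}\Big/\int_0^1\frac{s^{m-1}\,ds}{\sqrt{1-s^2}}\le\delta^m .
$$
Under the true law it has probability at least $1/3$. Data processing gives $a_r\ge\frac m3\log(1/\delta)-1$. Together with Step 3 this completes the proof. ∎

**Theorem 1.** *There are absolute constants $c,N_1>0$ with the following property. In the setting of Section 2, let $N\ge N_1$, $t\ge1$ and $\eta\ge K^{20}$. Then there is a load vector for which every $(r,B)$-solver for the coefficients with values in $\{1,\eta\}$ satisfies*
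$$
rB\ge cK .
$$

*Proof.* Take $\beta=\lceil\sqrt{7\log K}\,\rceil$, and let $L=2m+1$ be the largest odd integer with $L\beta\le c_0\sqrt K$. For large $N_1$ we have $\beta\le L$ and $L^2\log K\ge cK$.

Draw $z,U_1,U_2$ as in Lemma 6. Processor $i$ chooses, measurably, an orthonormal basis of $U_i^\perp$. Let $O$ be the $2m\times L$ matrix with these two bases as rows. Round its entries to multiples of $2^{1-\beta^2}$ to obtain $G$. Then $\|G-O\|\le K^{-5}$.

By Lemma 4(c), each processor can construct its part of the coefficient belonging to $G$ without communication. The processors run the solver, and the first one reads off $x(\tilde u)$.

We next check that $O$ is usually well conditioned on $z^\perp$. The spaces $U_1^\perp$ and $U_2^\perp$ can be generated as the spans of the first and last $m$ rows of a standard Gaussian $2m\times2m$ matrix $\Gamma$ acting on $z^\perp$. Three events have probability tending to zero as $K\to\infty$:

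- The event $\|\Gamma\|>K$ has probability at most $L^2/K^2$.
- The event $\|\Gamma^{-1}\|>K$ has probability at most $L^{3/2}/K$. Indeed, $\|\Gamma^{-1}\|_F^2=\sum_id_i^{-2}$, where $d_i$ is the distance of row $i$ from the span of the others. Each $d_i$ is the modulus of a standard normal variable.
- The event $|z_1|<1/K$ has probability at most $C\sqrt L/K$.

Suppose that none of them occurs. For every unit vector $y$,
$$
\operatorname{dist}(y,\mathbb Rz)\le\|\Gamma^{-1}\|\,\|\Gamma\|\,|Oy|\le K^2|Gy|+K^{-3}. \tag{7}
$$
The matrix $G$ has more columns than rows, so it has a unit null vector $\xi$. By (7), $|\xi_1|\ge1/(2K)$.

If the solver succeeds, Lemma 5 shows that $y=x(\tilde u)/|x(\tilde u)|$ satisfies
$$
|Gy|\le CK^7\eta^{-1/2}\le CK^{-3}.
$$
Then (7) gives $\operatorname{dist}(y,\mathbb Rz)\le C/K\le K^{-1/2}$.

For large $N_1$ this happens with probability at least $1/3$. Fix the shared random bits so that this remains true. Lemma 6 with $\delta=K^{-1/2}$ gives $rB\ge cL^2\log K\ge cK$. ∎

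Two consequences are worth stating. A solver with polylogarithmically many messages must move $K/\mathrm{polylog}(n)$ bits across the bisection. Up to logarithms, this is the dimension of the entire unenriched coarse problem of [17]. A solver whose messages have $O(\sqrt n\log n)$ bits, about one vector on the bisection, needs at least $cN^{1/4}/\sqrt{\log n}$ messages.

The same encoding restricts sequential solvers.

**Theorem 2.** *Fix $d\ge1$, and let $\ell$ be large. Let $F$ be an $\ell\times\ell$ integer matrix and $g$ an integer vector, both with entries of modulus at most $\ell^d$. Assume $\|F^{-1}\|\le\ell^d$.*

*In $O(\ell^2\log\ell)$ operations one can construct a problem (1) with $t=1$, $n=O(\ell^2\log\ell)$ and coefficient values $1$ and $\eta=\ell^{O(1)}$ that has the following property. From any $\tilde u$ satisfying (2), one obtains $F^{-1}g$ with error at most $\ell^{-d}$ by $\ell$ divisions. The implied constants depend only on $d$.*

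*Proof.* Let $2^b$ be the least power of two with $2^b\ge\ell^d$. Apply Lemma 4 with
$$
G=2^{-b}[-g,\ F],\qquad L=\ell+1,\qquad\beta=\lceil\sqrt{b+1}\,\rceil,\qquad N=O(L^2\beta^2).
$$
Since $t=1$, the coefficient is assembled from finitely many fixed patterns.

The kernel of $G$ is spanned by $(1,F^{-1}g)$, so its unit vector has $|\xi_1|\ge\ell^{-O(1)}$. Write $x(\tilde u)=(y_1,y')$. Lemma 5 gives
$$
|y'/y_1-F^{-1}g|\le\ell^{O(1)}\eta^{-1/2},
$$
where the exponent does not depend on $\eta$. Take for $\eta$ a sufficiently large power of $\ell$. ∎

Thus a mortar solver with $n^\gamma\,\mathrm{polylog}(n)$ operations at every polynomial contrast, where $\gamma\ge1$, solves such dense systems in $\ell^{2\gamma}\,\mathrm{polylog}(\ell)$ operations. For $\gamma=1$ no algorithm with this cost is known.

*Remark.* Both theorems also hold for the mesh ratio $2:1$. Use blocks with $10\times10$ and $5\times5$ cells, divide block edges into fifths, and let $Q^+$ be the block with smaller cells. Take the middle fifth as $J$ and build the junction in the same way. In Lemma 1 one trace is now linear on $J$, and testing with 1 shows that the other is linear too. The remaining arguments are unchanged.

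## 6 Adaptation of the mortar condition to the coefficient

The three pieces of a junction are separate conductors. The equation relating them comes from the mortar condition alone. We now remove it by choosing the nonmortar side separately on each small piece of the interface. The construction combines bubble stabilization [8, 16] with the coefficient weighting used in discontinuous Galerkin methods [11, 12].

For Theorem 3, allow any geometrically conforming polygonal partition with shape-regular subdomain triangulations. Assume that triangles facing each other across an interface have comparable diameters. The nodes of the two meshes cut the interfaces into segments $\gamma$. Let $T_\gamma^-$ and $T_\gamma^+$ be the triangles adjacent to $\gamma$, labelled so that their coefficients satisfy $\alpha_\gamma^-\le\alpha_\gamma^+$.

Consider the triangle formed by the centroid of $T_\gamma^-$ and the edge containing $\gamma$. Let $\Delta_\gamma$ be its homothetic copy with base $\gamma$. The triangles $\Delta_\gamma$ have disjoint interiors. Let $b_\gamma$ be the quadratic edge bubble on $\Delta_\gamma$ with mean 1 on $\gamma$, extended by zero. Define
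$$
V_h^\alpha=\Big\{v\in X_h+\operatorname{span}\{b_\gamma\}:\ \int_\gamma[v]\,ds=0\ \text{ for all }\gamma\Big\}.
$$
Each $w\in X_h$ has exactly one completion $v=w+\sum_\gamma c_\gamma b_\gamma$ in $V_h^\alpha$. The number $c_\gamma$ is the mean of $w^+-w^-$ on $\gamma$. The unknowns are therefore the nodal values of $w$.

**Theorem 3.** *Let $\alpha>0$ be constant on each triangle. Under the mesh assumptions above, the following hold with constants independent of $\alpha$.*

(i) *The stiffness matrix of $V_h^\alpha$ is spectrally equivalent to a graph Laplacian with $O(n)$ edges, grounded on $\partial\Omega$.*

(ii) *Let $u\in H_0^1(\Omega)$ solve $-\nabla\cdot\alpha\nabla u=f\in L^2(\Omega)$. Assume $u|_T\in H^{1+s}(T)$ for all $T$, where $1/2<s\le1$. Then the Galerkin solution $u_h\in V_h^\alpha$ satisfies*
$$
\|u-u_h\|_a^2\le C\sum_T\alpha_Th_T^{2s}|\nabla u|_{H^s(T)}^2 .
$$

*The constants depend only on shape regularity, the mesh ratio and $s$.*

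*Proof.* (i) By scaling, both $\|\nabla b_\gamma\|_{L^2}$ and the $L^2(\Delta_\gamma)$-distance of $\nabla b_\gamma$ from constant vectors are of order one. Since $\nabla w$ is constant on each triangle,
$$
a(v,v)\asymp\sum_T\alpha_T\|\nabla w\|_{L^2(T)}^2+\sum_\gamma\alpha_\gamma^-c_\gamma^2 .
$$
Moreover, $\|\nabla w\|_{L^2(T)}^2$ is comparable to the sum of the squared differences of $w$ along the edges of $T$.

Choose a vertex $z_\gamma^\pm$ of $T_\gamma^\pm$. Then
$$
\big|c_\gamma-\big(w(z_\gamma^+)-w(z_\gamma^-)\big)\big|\le C\sum_\pm\|\nabla w\|_{L^2(T_\gamma^\pm)} .
$$
We have $\alpha_\gamma^-\le\alpha_\gamma^+$, and each triangle meets boundedly many segments. So $c_\gamma$ may be replaced by this nodal difference in the equivalence, which proves (i).

(ii) Put $\epsilon_T=h_T^s|\nabla u|_{H^s(T)}$. The nodal interpolant $w$ of $u$ has error at most $C\epsilon_T$, both in the $H^1(T)$ seminorm and in $L^\infty(T)$. Hence $|c_\gamma|\le C(\epsilon_{T_\gamma^-}+\epsilon_{T_\gamma^+})$. The completion of $w$ therefore approximates $u$ with the stated bound.

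For $v\in V_h^\alpha$, the consistency error is $\sum_\gamma\int_\gamma\alpha\,\partial_\nu u\,[v]\,ds$. Evaluate the flux from $T_\gamma^-$. Since $[v]$ has mean zero on $\gamma$, we may subtract a constant from the flux and the means on $\gamma$ from both traces of $v$. The trace and Poincaré inequalities then bound the term for $\gamma$ by
$$
C\alpha_\gamma^-\epsilon_{T_\gamma^-}\sum_\pm\|\nabla v\|_{L^2(T_\gamma^\pm)}
\le C\sqrt{\alpha_\gamma^-}\,\epsilon_{T_\gamma^-}\sum_\pm\sqrt{\alpha_\gamma^\pm}\,\|\nabla v\|_{L^2(T_\gamma^\pm)} .
$$
Summation and Strang's second lemma complete the proof. ∎

By (i) and [23], the adapted problem can be solved to accuracy (2) in $n\,\mathrm{polylog}(n\eta)$ expected operations when $1\le\alpha\le\eta$. We finally return to the square and compare communication costs.

**Theorem 4.** *For all elementwise constant coefficients with $1\le\alpha\le\eta$ and every load vector, there are deterministic $(r,B)$-solvers with $r=O(1)$ and the following values of $B$.*

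(i) *$B=O(K\log(n\eta))$ for the mortar space $V_h$ of Section 2.*

(ii) *$B=O(HK\log(n\eta))$ for $V_h^\alpha$ on the same meshes, and for conforming P1 elements when all subdomains have $6t\times6t$ cells.*

*Proof.* In (i), call all interface unknowns *shared*. In (ii), share only the unknowns on the vertical midline. The number $k$ of shared unknowns is $O(K)$ and $O(HK)$, respectively.

The other unknowns form two uncoupled groups. Eliminating them gives
$$
Sy=g_1+g_2,\qquad S=S_1+S_2,
$$
where processor $i$ knows $S_i$ and $g_i$. If the eliminated unknowns are recovered exactly from an approximation of $y$, the energy error equals the $S$-norm error in $y$. Also $\|y\|_S\le\|u_h\|_a$.

Schur complements of graph Laplacians are graph Laplacians, with the boundary treated as one grounded vertex. By [3], a Laplacian on $j$ vertices is equivalent, with absolute constants, to one with $O(j)$ edges.

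In (i), each subdomain matrix is a Laplacian, since all triangles are right-angled. For each of its subdomains, the first processor sends the mortar sides and a sparsifier of the local Schur complement.

In (ii), the whole matrix is equivalent to a Laplacian. The first processor sends a sparsifier of the Schur complement of the left part of that Laplacian.

In both cases, after receiving $O(k)$ numbers, the second processor can form $P$ with $cS\le P\le CS$. A bounded number of damped Richardson steps preconditioned by $P$ reduces the error by a factor of four. In each step the second processor sends the iterate $\tilde y$, and the first returns $g_1-S_1\tilde y$. The last iterate is sent as well.

It remains to count bits. Scale $\mathbf f$ to have Euclidean norm one. By the broken Poincaré and inverse inequalities, the eigenvalues of $\mathbf A$, and hence those of $S$, lie between $n^{-C}$ and $n^C\eta$. All transmitted numbers are thus at most $(n\eta)^C$ in modulus, and $\|u_h\|_a\ge(n\eta)^{-C}$. Rounding them to $O(\log(n\eta))$ bits preserves the bounds on $P$ and gives (2). ∎

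## 7 Conclusion

For the standard mortar condition on the meshes considered here, no contrast-robust solver has both few synchronizations and communication proportional to the boundary. With a bounded number of messages and polynomial contrast at least $K^{20}$, the cost of a bisection is $K$ bits, up to a logarithm. On matching meshes it is smaller by a factor of order $\sqrt N$, again up to a logarithm. Changing the coarse space or adding levels cannot close this gap, but adapting the mortar condition does.

The lower bounds have a definite scope. They concern the algebraic error, and the hard coefficients vary on the scale of the mesh near some interfaces. Such coefficients are admitted in [17], but we make no claim about coefficients whose features are well resolved by both meshes. The exponent 20 has not been optimized. Finally, Theorem 1 bounds the product $rB$, and we have not determined whether $B\ge cK$ holds when arbitrarily many messages are allowed.

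## References

1. G. Ballard, J. Demmel, O. Holtz and O. Schwartz, Minimizing communication in numerical linear algebra, *SIAM J. Matrix Anal. Appl.* 32 (2011).
2. B. Barak, M. Braverman, X. Chen and A. Rao, How to compress interactive communication, *SIAM J. Comput.* 42 (2013).
3. J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012).
4. C. Bernardi, Y. Maday and A. T. Patera, A new nonconforming approach to domain decomposition: the mortar element method, in *Collège de France Seminar XI*, Pitman (1994).
5. P. E. Bjørstad, M. Dryja and T. Rahman, Additive Schwarz methods for elliptic mortar finite element problems, *Numer. Math.* 95 (2003).
6. E. G. Boman, B. Hendrickson and S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, *SIAM J. Numer. Anal.* 46 (2008).
7. D. Braess, W. Dahmen and C. Wieners, A multigrid algorithm for the mortar finite element method, *SIAM J. Numer. Anal.* 37 (1999).
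8. F. Brezzi and L. D. Marini, Error estimates for the three-field formulation with bubble stabilization, *Math. Comp.* 70 (2001).
9. J. I. Chu and G. Schnitger, The communication complexity of several problems in matrix computation, *J. Complexity* 7 (1991).
10. Y. Dagan, G. Kur and O. Shamir, Space lower bounds for linear prediction in the streaming model, *Proc. COLT* (2019).
11. M. Dryja, On discontinuous Galerkin methods for elliptic problems with discontinuous coefficients, *Comput. Methods Appl. Math.* 3 (2003).
12. A. Ern, A. F. Stephansen and P. Zunino, A discontinuous Galerkin method with weighted averages for advection–diffusion equations with locally small and anisotropic diffusivity, *IMA J. Numer. Anal.* 29 (2009).
13. M. Dryja, A. Gantner, O. B. Widlund and B. I. Wohlmuth, Multilevel additive Schwarz preconditioner for nonconforming mortar finite element methods, *J. Numer. Math.* 12 (2004).
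14. R. J. Gardner, The dual Brunn–Minkowski theory for bounded Borel sets: dual affine quermassintegrals and inequalities, *Adv. Math.* 216 (2007).
15. E. L. Grinberg, Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies, *Math. Ann.* 291 (1991).
16. P. Hauret and P. Le Tallec, A discontinuous stabilized mortar method for general 3D elastic problems, *Comput. Methods Appl. Mech. Engrg.* 196 (2007).
17. A. Khademi, L. Marcinkowski, S. K. Acharya and T. Rahman, Additive average Schwarz method for elliptic mortar finite element problems with highly heterogeneous coefficients, arXiv:2102.02700 (2021).
18. B. Klartag and O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, *Proc. STOC* (2011).
19. R. Kyng and P. Zhang, Hardness results for structured linear systems, *Proc. FOCS* (2017).
20. W. F. McColl, Planar crossovers, *IEEE Trans. Comput.* C-30 (1981).
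21. J. Peng, S. Shu and J. Wang, An adaptive BDDC algorithm in variational form for mortar discretizations, *J. Comput. Appl. Math.* 335 (2018).
22. J. D. Sanders, T. A. Laursen and M. A. Puso, A Nitsche embedded mesh method, *Comput. Mech.* 49 (2012).
23. D. A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.* 35 (2014).
24. S. S. Vempala, R. Wang and D. P. Woodruff, The communication complexity of optimization, *Proc. SODA* (2020).
25. Y. Yu, M. Dryja and M. Sarkis, From additive average Schwarz methods to non-overlapping spectral additive Schwarz methods, arXiv:2012.13610 (2020).
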